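# Model Averaging for Nonlinear Regression Without Identification: Counting the Solutions of the Normal Equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The nonlinear information criterion (NIC) weights nonlinear least-squares fits by means of a penalty computed from local curvature. Its existing theory requires each model to have a unique, nondegenerate pseudo-true parameter. For Gaussian errors, this article replaces these requirements by a single integer. Suppose that the candidate models are closed and have at most $K$ parameters. Let $N$ bound, for almost every response, the total number of fitted vectors that solve their normal equations, and put $\Delta=\ell^{2/3}(K+\ell)^{1/3}$ with $\ell=1+\log N$. With known error variance, and for every design, true mean and sample size $n$, we bound the bias of NIC and prove oracle inequalities with leading constant one. It follows that NIC selection is asymptotically optimal in risk when the oracle risk is of larger order than $\Delta/n$. NIC averaging is optimal when the oracle risk is of larger order than $\sqrt{\Delta/n}$ and the approximation errors are bounded. Neither condition can be weakened in general, and in particular the exponent $1/3$ is exact. The fits may be discontinuous and the parameters unidentified. As an application, choosing a nonzero rank by NIC in reduced-rank regression is asymptotically optimal as the matrix dimension grows, uniformly over all true means.

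**KEYWORDS:** Asymptotic optimality; Degrees of freedom; Model averaging; Nonidentifiability; Nonlinear least squares

## 1. Introduction

Unbiased estimation of risk has guided the choice among regression models since Mallows (1973) and Stein (1981). For linear candidates it is well understood. Li (1987) and B. E. Hansen (2007) proved asymptotic optimality for selection and for averaging. Leung and Barron (2006), Bellec (2018) and Peng (2026) obtained finite-sample inequalities for aggregates of linear or affine estimators.

Feng, Liu, Yao, and Zhao (2021) carried this program to models that are nonlinear in their parameters. Their nonlinear information criterion (NIC) replaces the parameter count by a trace involving the Hessian of the residual sum of squares. They showed that NIC is asymptotically unbiased when each model has a fixed dimension and a unique interior pseudo-true parameter with nonsingular Hessian. For $S$ models with at most $K$ parameters, they proved optimality under conditions that include a uniform rate for the parameter estimates and an oracle loss of larger order than $(K+\sqrt S)/\sqrt n$. The penalty is negligible under those conditions, so the optimality result does not tell us whether it is the right penalty.

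There is good reason to doubt that it is. Parameters lose identification when a nonlinear term is absent, and a misspecified model can have several best approximations. The fit then jumps between distant solutions. These jumps cause overfitting that no derivative at the observed solution can detect. The Hessian can also be nearly singular, which makes the penalty erratic. We ask when a local penalty correctly measures the overfitting of a global nonconvex search.

Our answer depends on a model only through its dimension and the number of solutions of its normal equations. Let $N$ bound that number, summed over the candidates, and set

$$\ell=1+\log N,\qquad \Delta=\ell^{2/3}(K+\ell)^{1/3}.$$

For closed models and Gaussian errors of known variance $\sigma^2$, we make three contributions.

First, NIC estimates the loss of a fit with risk $R$, up to a term common to all models, with mean absolute error at most $10\sigma\sqrt{\Delta R/n}$. No constant depends on the design, the curvature or the true mean. When $R$ is of order $\sigma^2K/n$, the relative error vanishes as soon as the number of solutions is subexponential in $K$.

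Second, we prove oracle inequalities with leading constant one for averaging and selection by NIC. The benchmark is the actual risk of the nonlinear least-squares fits.

Third, we construct models that attain these bounds, for all $K$ and all $N$ above a fixed polynomial in $K$. The factor $K^{1/3}$, which has no counterpart in linear regression, is therefore a property of NIC. In our examples it comes from fluctuations at the spectral edge of a random matrix.

Several earlier works are close to ours. N. R. Hansen and Sokol (2014) computed the divergence of a nonlinear least-squares fit and showed that Stein's estimate is biased downward by a singular measure. Mikkelsen and Hansen (2018) expressed such biases as boundary integrals. Our first theorem bounds this bias. Tibshirani and Rosset (2019) and Cauchois, Ali, and Duchi (2021) bounded the analogous bias of a search over finitely many linear estimators. Bellec and Zhang (2021) studied the accuracy of Stein's estimate for weakly differentiable or Lipschitz estimators, and Barnhard (2026) used it to average regular nonlinear shrinkage rules. Such regularity generally fails for a least-squares fit over a nonconvex set.

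The proofs use two classical tools. One is the Gaussian change-of-variables formula with multiplicities (see Üstünel and Zakai 2000). The other is the logarithmic potential of the arcsine law (see Saff and Totik 1997). We observe that, for a least-squares fit, the multiplicity in the first counts solutions of the normal equations, and that the second converts its Jacobian into the NIC penalty. For algebraic models, the complex version of our count is the Euclidean distance degree of Draisma et al. (2016).

The wage equation of Feng et al. (2021) illustrates the need for such a theory. It adds a term $\psi x^{\theta}$ to a linear model with 30 coefficients. If $\psi=0$, which is one of the possibilities being weighed, then $\theta$ is not identified. Yet with one such term the normal equations produce at most $n^3+2$ fitted vectors, whatever $\psi$ may be (Section 4.2).

Section 2 describes the framework, and Section 3 gives the properties of NIC. Section 4 treats three classes of models, and Section 5 concludes. The Appendix contains the proofs.

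## 2. Nonlinear Model Averaging

### 2.1. The Setup

We condition on the covariates $X_1,\dots,X_n$ throughout, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 1.** The response vector is $y=\mu+\varepsilon$, where $\mu\in\mathbb R^n$ is arbitrary and $\varepsilon\sim N(0,\sigma^2I_n)$ with $\sigma>0$.

For $s=1,\dots,S$, a regression function $f_s(X,\theta)$ with $\theta\in\Theta_s\subseteq\mathbb R^{K_s}$ determines

$$F_s(\theta)=(f_s(X_1,\theta),\dots,f_s(X_n,\theta))^T,\qquad M_s=F_s(\Theta_s).$$

Only the set $M_s$ matters for prediction, so we place our conditions on it.

**Assumption 2.** Each $M_s\subseteq\mathbb R^n$ is nonempty and closed, and has $(K_s+1)$-dimensional Hausdorff measure zero.

The last requirement holds whenever $F_s$ is locally Lipschitz. It also allows additional discrete parameters, such as break dates.

The least-squares fit $\hat\mu_s=\hat\mu_s(y)$ is a measurably chosen point of $M_s$ nearest to $y$. For $W$ in the simplex $\mathscr H_S=\{W\in[0,1]^S:\sum_sw_s=1\}$, define

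$$\hat\mu(W)=\sum_sw_s\hat\mu_s,\qquad L_n(W)=n^{-1}\|\hat\mu(W)-\mu\|^2,\qquad R_n(W)=EL_n(W).$$

The vertex $e_s$ of the simplex corresponds to model $s$.

### 2.2. Stationary Fits

We call $x\in M_s$ a *stationary fit* for $z\in\mathbb R^n$ if $z$ lies on a normal line through $x$. Precisely, $z-x=\tau(v-x)$ for some $\tau\in\mathbb R$ and some $v$ that has $x$ as a nearest point in $M_s$.

Suppose that such an $x$ equals $F_s(\theta)$, where $\theta$ is an interior point at which $F_s$ has Jacobian $B_s(\theta)$. Then $B_s(\theta)^T(v-x)=0$, and so $\theta$ solves the normal equations

$$B_s(\theta)^T\{z-F_s(\theta)\}=0. \tag{1}$$

On a face of a parameter box, the equations for the free coordinates hold. Stationary fits can therefore be bounded in number by counting solutions of (1). Parameter values that give the same fitted vector are counted once.

**Assumption 3.** For Lebesgue-almost every $z$, model $s$ has at most $N_s<\infty$ stationary fits for $z$.

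A linear model has $N_s=1$, and a union of $k$ linear models has $N_s\le k$. Assumption 3 does not involve $\mu$. It sets no bound on curvature or on the separation of solutions.

### 2.3. Weight-Choosing Criterion

The map $\hat\mu_s$ may be discontinuous, but it is differentiable almost everywhere. Its derivative $D_s$ is symmetric and positive semidefinite, with rank at most $K_s$ (Section A.1). With known variance, the criterion is

$$\mathrm{NIC}^*(W)=n^{-1}\|y-\hat\mu(W)\|^2+2\sigma^2n^{-1}\sum_sw_s\operatorname{tr}D_s. \tag{2}$$

We write $\mathrm{NIC}(W)$ when an estimate $\hat\sigma^2$ replaces $\sigma^2$.

Let $\Lambda_s$ be the Hessian of $\|y-F_s(\theta)\|^2/2$ at a least-squares estimate $\hat\theta_s$, and let $B_s=B_s(\hat\theta_s)$. The penalty of Feng et al. (2021) has $\operatorname{tr}(B_s\Lambda_s^+B_s^T)$ in place of $\operatorname{tr}D_s$. The next result shows that the two agree. Its nonsingular case is essentially in Hansen and Sokol (2014).

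**Proposition 1.** *Let Assumption 2 hold, and let $F_s$ be twice continuously differentiable on an open set $O\subseteq\Theta_s$. For almost every $y$, we have $D_s=B_s\Lambda_s^+B_s^T$ at every least-squares estimate in $O$ for which $\Lambda_s$ is nonsingular. If $F_s$ is real analytic on $O$, nonsingularity is not needed.*

For an estimate on the boundary of a box, the proposition applies to the face that contains it. The formula is then evaluated with the active coordinates held fixed.

## 3. Properties of NIC

Define $\Delta(k,l)=l^{2/3}(k+l)^{1/3}$. For a single model and for the whole family, respectively, put

$$\Delta_s=\Delta(K_s,1+\log N_s),\qquad \Delta=\Delta(K,\ell),$$

where $K=\max_sK_s$ and $\ell=1+\log\sum_sN_s$. Let $V_s=n^{-1}E\|\hat\mu_s-E\hat\mu_s\|^2$ be the variance of the $s$th fit. We begin with the accuracy of the criterion.

**Theorem 1.** *Let Assumptions 1–3 hold, and fix $W\in\mathscr H_S$.*

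1. *The bias satisfies*
$$0\le R_n(W)+\sigma^2-E\,\mathrm{NIC}^*(W)\le5\sigma\sum_sw_s\sqrt{\Delta_sV_s/n}.$$

2. *As an estimator of the loss,*
$$E\left|\mathrm{NIC}^*(W)-n^{-1}\|\varepsilon\|^2-L_n(W)\right|\le10\sigma\sum_sw_s\sqrt{\Delta_sR_n(e_s)/n}.$$

3. *For each $s$, $\alpha>0$ and $x\ge0$, with probability at least $1-e^{-x}$,*
$$\mathrm{NIC}^*(e_s)-n^{-1}\|\varepsilon\|^2\ge(1-\alpha)L_n(e_s)-\frac{5\sigma^2}{\alpha n}\,\Delta(K_s,1+\log N_s+x).$$

The sign of the bias is due to Hansen and Sokol (2014). To read the upper bound, suppose that $V_s$ has the usual order $\sigma^2K_s/n$ and that $\log N_s\le K_s$. The bias is then smaller than $\sigma^2K_s/n$ by a factor of order $\{(1+\log N_s)/K_s\}^{1/3}$. Unless the number of solutions is exponential in the dimension, the penalty captures the overfitting to first order.

Next let $\hat W$ minimize $\mathrm{NIC}^*$ on $\mathscr H_S$, and define

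$$\xi_n=\inf_{W\in\mathscr H_S}R_n(W),\qquad \bar L_n=E\max_sL_n(e_s),\qquad \bar V_n=n^{-1}E\max_s\|\hat\mu_s-E\hat\mu_s\|^2 .$$

**Theorem 2.** *Under Assumptions 1–3, both of the following hold:*

$$EL_n(\hat W)\le\xi_n+5\sigma\sqrt{\Delta\bar L_n/n}, \tag{3}$$

$$EL_n(\hat W)\le\xi_n+\sigma^2S/n+\sigma\big(4\sqrt S+5\sqrt\Delta\big)\sqrt{\bar V_n/n}. \tag{4}$$

Because $\|\hat\mu_s-\mu\|\le\operatorname{dist}(\mu,M_s)+2\|\varepsilon\|$, the quantity $\bar L_n$ is bounded when $\sigma$ is fixed and $\max_sn^{-1}\operatorname{dist}^2(\mu,M_s)$ is bounded. In that case (3) gives asymptotic optimality, meaning $\limsup EL_n(\hat W)/\xi_n\le1$, whenever

$$\frac{K^{1/6}\ell^{1/3}+\ell^{1/2}}{\sqrt n\,\xi_n}\longrightarrow0. \tag{5}$$

The corresponding numerator in Feng et al. (2021) is at least $K+\sqrt S$. Condition (5) permits $K$ to be proportional to $n$, and $S$ enters only through its logarithm. The remainder in (4) involves no approximation error. For bounded $S$, $\ell\le K$ and $\bar V_n=O(\sigma^2K/n)$, it is $O(\sigma^2K^{2/3}\ell^{1/3}/n)$.

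Restricting the weights to the vertices gives model selection. Let $\hat s$ minimize $\mathrm{NIC}^*(e_s)$.

**Theorem 3.** *Let Assumptions 1–3 hold.*

1. *We have*
$$\{EL_n(e_{\hat s})\}^{1/2}\le\min_s\{R_n(e_s)\}^{1/2}+5\sigma\sqrt{\Delta/n}.$$

2. *Suppose also that there are $\eta,\kappa\in(0,1]$ such that, for every $s$, $1+\log(SN_s)\le\eta K_s$ and $D_s$ almost surely has $K_s$ eigenvalues that are at least $\kappa$. Then*
$$\big(1-14\eta^{1/3}/\kappa\big)\,EL_n(e_{\hat s})\le\min_sR_n(e_s).$$

By part 1, selection is asymptotically optimal when $n\min_sR_n(e_s)/(\sigma^2\Delta)\to\infty$. Part 2 has no condition on the oracle risk, so it covers correctly specified models. When $B_s$ has full column rank and $\Lambda_s$ is invertible, its eigenvalue condition reads $\Lambda_s\preceq\kappa^{-1}B_s^TB_s$. This bounds the Hessian from above and allows it to be arbitrarily close to singular.

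**Remark 1.** In every statement that does not involve $V_s$ or $\bar V_n$, the number $N_s$ may be replaced by an upper bound, over $\tau\ne0$, on the *expected* number of stationary fits for $\mu+\tau\varepsilon$. This follows from the proof of Lemma 1.

We now show that $\Delta$ cannot be replaced by a quantity of smaller order.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Take any $\xi\ge0$ and integers*

$$K\ge0,\qquad N\ge16(K+1)^2,\qquad 2\le S\le N^2,\qquad n\ge SN^2,$$

*and put $\Delta_0=\Delta(K,1+\log N)$. There are a mean $\mu$ and $S$ models that satisfy Assumptions 2 and 3 with $K_s=K$ and $N_s=N$, each a finite disjoint union of compact analytic manifolds, such that under Assumption 1*

$$\xi_n=\min_sR_n(e_s)=\xi,\qquad \bar L_n\le\xi+\sigma^2S^2\Delta_0/n,\qquad \bar V_n\le4\sigma^2S^2\Delta_0/n,$$

*while*

$$R_n(e_1)+\sigma^2-E\,\mathrm{NIC}^*(e_1)\ge c\sigma^2S\Delta_0/n,\qquad EL_n(\hat W)\ge\xi+c\sigma^2S\Delta_0/n.$$

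*When $S=2$, the last inequality also holds for $EL_n(e_{\hat s})$.*

In these examples $\Delta_0\le\Delta\le3\Delta_0$. Hence the bias bound of Theorem 1 is attained up to a constant, and so is (3) when $\xi=0$.

The two optimality conditions are also sharp. Fix $A>0$. With $S=2$ and $\xi=A\sigma^2\Delta_0/n$, the risk ratio of selection is at least $1+c/A$. With $S=N^2$, $n=\lceil S^2\Delta_0\rceil$ and $\xi=A\sigma^2\sqrt{\Delta_0/n}$, the quantity $\bar L_n$ is bounded and the risk ratio of averaging is at least $1+c/(2A)$. These are worst-case statements about NIC. They are not lower bounds for every possible procedure.

Finally, we allow the variance to be estimated from the same data.

**Theorem 5.** *Let Assumptions 1–3 hold, let $\hat\sigma^2\ge0$ be any estimator, and let $\tilde W$ minimize $\mathrm{NIC}$ on $\mathscr H_S$. For $\delta\ge0$, put $\mathcal A=\{|\hat\sigma^2/\sigma^2-1|\le\delta\}$. Then*

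$$E\{L_n(\tilde W)1_{\mathcal A}\}\le\xi_n+10\sigma\big(\sqrt\Delta+\delta\sqrt{K+\ell}\big)\sqrt{\bar L_n/n}.$$

A relative error of order $\{\ell/(K+\ell)\}^{1/3}$ in $\hat\sigma^2$ thus leaves the order of the remainder in (3) unchanged.

## 4. Applications

### 4.1. Models Polynomial in Their Parameters

Let $f_s(X,\theta)$ be a polynomial of degree at most $k\ge1$ in $\theta$, with arbitrary dependence on $X$, and let $\Theta_s$ be a compact box. On a face with $j$ free coordinates, the equations (1) have degree at most $2k-1$. Their solution set in $\mathbb R^j$ has at most $(4k)^j$ connected components (Milnor 1964).

For almost every $z$, the proof of Proposition 1 shows that $F_s$ takes countably many values on this set. It is therefore constant on each component. Summing over faces gives $N_s\le(4k+2)^{K_s}$, for every design and whether or not $\theta$ is identified. Condition (5) then holds if $n\xi_n^2/\{1+K\log(2k)+\log S\}\to\infty$.

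### 4.2. A Linear Model With a Power Term

Consider the mean vectors $v+\psi x^\theta$, where $v$ ranges over a linear space $\mathcal V$, $\psi\in\mathbb R$, $\theta$ ranges over a compact interval, and $x$ has positive entries. Let $g(\theta)$ be the component of $x^\theta$ orthogonal to $\mathcal V$. Assume that $g$ does not vanish on the interval, so that the model is closed.

A stationary fit for $z$ is the linear least-squares fit at its value of $\theta$. Either $\psi=0$, which gives one fit, or $\theta$ is an endpoint, or

$$\big\langle z,\ \|g\|^2g'-\langle g,g'\rangle g\big\rangle=0.$$

The left side is a linear combination of at most $n^3$ real exponentials in $\theta$. It has fewer than $n^3$ zeros unless it vanishes identically. If that happens for a set of $z$ of positive measure, then $g$ has constant direction and the model is linear. In either case $N_s\le n^3+2$, and

$$\Delta_s=O\big(K_s^{1/3}\log^{2/3}n+\log n\big).$$

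Theorems 1 and 2 and part 1 of Theorem 3 therefore apply uniformly in the strength of the nonlinear term, including at $\psi=0$.

### 4.3. Reduced-Rank Regression

Suppose that there are $q$ responses and a design matrix of rank $p$, and stack the responses into one vector. Let model $r$ restrict the coefficient matrix to rank at most $r$, for $1\le r\le S=\min(p,q)$. Its dimension is $K_r=r(p+q-r)\ge r\max(p,q)$.

After projection onto the column space of the design, the fit truncates the singular value decomposition of a $p\times q$ matrix. Almost surely its singular values satisfy $a_1>\dots>a_S>0$. A stationary fit retains some $r$ of the $S$ singular components, so $N_r\le\binom Sr$.

In the singular bases, the derivative of truncation has two parts. It is the identity on $r^2+r|p-q|$ coordinates. For $i\le r<j\le S$, it multiplies the symmetric and antisymmetric parts of the entries $(i,j)$ and $(j,i)$ by $a_i/(a_i-a_j)$ and $a_i/(a_i+a_j)$, respectively. Its trace is the degrees-of-freedom formula of Mukherjee et al. (2015).

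All $K_r$ nonzero eigenvalues are at least $1/2$, and $1+\log(SN_r)\le r(1+2\log S)$. Part 2 of Theorem 3 gives the following.

**Corollary 1.** *Under Assumption 1, the rank $\hat r\ge1$ selected by $\mathrm{NIC}^*$ satisfies, for every true mean,*

$$\left[1-28\left\{\frac{1+2\log\min(p,q)}{\max(p,q)}\right\}^{1/3}\right]EL_n(e_{\hat r})\le\min_{r\ge1}R_n(e_r).$$

The factor tends to one whenever $\max(p,q)\to\infty$. No condition is placed on the true rank, the signal strength or the gaps between singular values. For comparison, N. R. Hansen (2018) proved unbiasedness at each fixed rank. Bunea, She, and Wegkamp (2011) proved oracle inequalities up to constant factors for a different penalty, and Gavish and Donoho (2014) found the optimal threshold asymptotically for signals of fixed rank.

## 5. Concluding Remarks

Under Gaussian errors, the worst-case accuracy of NIC is determined by the number of parameters and the number of stationary fits. Identification, uniqueness of the best approximation and bounded curvature are not needed. For averaging and selection, the relevant quantity has order $K^{1/3}\ell^{2/3}+\ell$.

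Our results do not contain those of Feng et al. (2021). Those authors require only two error moments, state optimality in terms of loss, and obtain a smaller bias for a fixed regular model. Our numerical constants are also too large to guide practice in small samples. Two questions remain open: whether local minima can be counted in place of all stationary fits, and whether the remainder for averaging is always $O(\sigma^2S\Delta/n)$.

## Appendix: Proofs

By rescaling, we take $\sigma=1$. For a nonrandom center $m\in\mathbb R^n$, put

$$\mathcal E_s(m)=\langle\varepsilon,\hat\mu_s-m\rangle-\operatorname{tr}D_s,\qquad \mathcal E_s=\mathcal E_s(\mu).$$

Expanding the square in (2) gives

$$n\,\mathrm{NIC}^*(W)=\|\varepsilon\|^2+nL_n(W)-2\sum_sw_s\mathcal E_s. \tag{A.1}$$

Each $\hat\mu_s$ has all moments, because $\|\hat\mu_s-x_0\|\le2\|y-x_0\|$ for any $x_0\in M_s$. We drop the index $s$ when only one model is involved.

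### A.1. Preliminaries and Proof of Proposition 1

We use two standard theorems.

*Alexandrov's theorem* (Villani 2009, Theorem 14.25). If $\phi$ is a finite convex function on $\mathbb R^n$, then for almost every $y$ there is a symmetric positive semidefinite matrix $D(y)$ such that

$$\sup_{v\in\partial\phi(y+h)}\|v-\nabla\phi(y)-D(y)h\|=o(\|h\|).$$

*The area formula* (Federer 1969, 3.1.8 and 3.2.5). Let $k\le n$, and let $\Phi:\mathbb R^k\to\mathbb R^n$ be differentiable at each point of a Borel set $\mathcal D$, with Jacobian $J\Phi$. For Borel $g\ge0$,

$$\int_{\mathcal D}g(\Phi(y))\,J\Phi(y)\,dy=\int g(z)\,\#\{y\in\mathcal D:\Phi(y)=z\}\,d\mathcal H^k(z),$$

where $\mathcal H^k$ is Hausdorff measure.

The function $\phi(y)=\sup_{x\in M}\{\langle y,x\rangle-\|x\|^2/2\}$ is finite and convex, and $\hat\mu(y)\in\partial\phi(y)$. Hence $\hat\mu$ is a monotone map. It is differentiable on a Borel set $\mathcal D$ of full measure, with derivative $D\succeq0$.

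Suppose that $\operatorname{rank}D>K$ on a set of positive measure. Then some $K+1$ columns of $D$ are independent on a set of positive measure. By Fubini's theorem, a plane parallel to these coordinates meets that set in positive $(K+1)$-dimensional measure. The area formula on this plane gives $\mathcal H^{K+1}(M)>0$, contrary to Assumption 2. Thus $\operatorname{rank}D\le K$ almost everywhere.

*Proof of Proposition 1.* Let $\mathcal Z$ be the set of $(y,\theta)\in\mathbb R^n\times O$ with $B(\theta)^T\{y-F(\theta)\}=0$. By the implicit function theorem, the part of $\mathcal Z$ where $\Lambda$ is nonsingular is covered by countably many $C^1$ graphs over open sets of $y$.

If $F$ is analytic, then $\mathcal Z$ is a real analytic set and hence a countable union of analytic manifolds. By Sard's theorem, outside a null set of $y$ the projection $(y,\theta)\mapsto y$ is a submersion on each of them. That part of $\mathcal Z$ is covered by countably many pieces, each diffeomorphic under this projection to the product of an open set of $y$ and a ball.

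On such a piece, the function $\langle y,F(\theta)\rangle-\|F(\theta)\|^2/2$ has differential $\langle F(\theta),dy\rangle$. It therefore depends on $y$ alone, and its gradient is $F(\theta)$.

In both cases, $F(\theta)=g_j(y)$ on the $j$th piece for some $C^1$ map $g_j$, and through every point of the piece passes a $C^1$ section $\theta(y)$. The derivative $A$ of this section satisfies $\Lambda A=B^T$, so

$$Dg_j=BA=A^T\Lambda A=A^T\Lambda\Lambda^+\Lambda A=B\Lambda^+B^T.$$

Finally, $D=Dg_j$ at every point of $\mathcal D\cap\{\hat\mu=g_j\}$ that is a density point of this set, and hence almost everywhere on it. ∎

### A.2. The Main Inequality

Fix a model and a center $m$, and write $u=\hat\mu-m$. For $t\ne0$, define

$$Y_t=\exp\left(\frac{\langle\varepsilon,u\rangle}{t}-\frac{\|u\|^2}{2t^2}\right)\left|\det\left(I-\frac Dt\right)\right|.$$

**Lemma 1.** *We have $EY_t\le N$ for $t>0$ with $t\ne1$, and $EY_t\le1$ for $t<0$. Moreover, $\mathcal E(m)$ is integrable, and $E\mathcal E(m)$ is nonnegative and does not depend on $m$.*

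*Proof.* Let $\Phi_t(y)=y-\{\hat\mu(y)-m\}/t$, and let $\varphi$ be the density of $N(\mu,I_n)$. Then $Y_t\,\varphi(y)=\varphi(\Phi_t(y))\,J\Phi_t(y)$. By the area formula,

$$EY_t=\int\varphi(z)\,\#\{y\in\mathcal D:\Phi_t(y)=z\}\,dz. \tag{A.2}$$

Suppose that $\Phi_t(y)=z$, and put $x=\hat\mu(y)$ and $\tau=t/(t-1)$. Then $z-m=(y-x)+(x-m)/\tau$, which we rewrite as

$$m+\tau(z-m)=x+\tau(y-x).$$

Thus $x$ is a stationary fit for $m+\tau(z-m)$. Given $z$, it also determines $y=z+(x-m)/t$. The count in (A.2) is therefore at most $N$ for almost every $z$. For $m=\mu$, this argument gives Remark 1 as well.

For $t<0$, monotonicity of $\hat\mu$ makes $\Phi_t$ injective, so $EY_t\le1$. Using $\log Y_{-t}\le Y_{-t}-1$ for $t>0$, we obtain

$$E\{t\log\det(I+D/t)\}\le E\langle\varepsilon,u\rangle+E\|u\|^2/(2t).$$

As $t\to\infty$, monotone convergence gives $E\operatorname{tr}D\le E\langle\varepsilon,u\rangle<\infty$. Independence of $m$ follows from $E\varepsilon=0$. ∎

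A single value of $t$ is of little use, since the determinant vanishes when $t$ is an eigenvalue of $D$. We therefore average over $t$.

**Lemma 2.** *Let $0<a<b$, and let $T$ have the arcsine law on $[a,b]$. Then $E(1/T)=1/\sqrt{ab}$. The function $\Psi(d)=-E\{T\log|1-d/T|\}$ satisfies $\Psi(0)=0$ and*

$$\Psi(d)\le\min(d,b)+\frac{4a^{3/2}}{3\sqrt{b-a}}\qquad(d\ge0).$$

*Proof.* Write $T=t_0+w\cos\vartheta$, where $t_0=(a+b)/2$, $w=(b-a)/2$ and $\vartheta$ is uniform on $(0,\pi)$. For $0\le d<a$,

$$E\frac1{T-d}=\frac1{\sqrt{(a-d)(b-d)}},\qquad \Psi'(d)=E\frac T{T-d}=1+\frac d{\sqrt{(a-d)(b-d)}}.$$

The first identity at $d=0$ gives $E(1/T)$. Integrating the second, with monotone convergence at $d=a$, yields for $0\le d\le a$

$$\Psi(d)-d\le\frac1{\sqrt{b-a}}\int_0^a\frac{v\,dv}{\sqrt{a-v}}=\frac{4a^{3/2}}{3\sqrt{b-a}}.$$

For $d=t_0+w\cos\beta\in[a,b]$, we use the Fourier series

$$\log|\cos\vartheta-\cos\beta|=-\log2-2\sum_{k\ge1}k^{-1}\cos k\vartheta\,\cos k\beta,$$

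which converges in $L^2(0,\pi)$. It gives

$$E\{T\log|T-d|\}=t_0\log(w/2)-(d-t_0).$$

Hence $\Psi(d)-d$ is constant on $[a,b]$. For $d>b$, we have $|T-d|>|T-b|$, so $\Psi(d)\le\Psi(b)$. ∎

**Lemma 3.** *For each $h>0$ and $\gamma\ge1$ there is a random variable $\bar Y\ge0$ with $E\bar Y\le N$ such that, almost surely,*

$$\mathcal E(m)\le\frac{\|u\|^2}{2h}+h\left\{\frac K{2\gamma^2}+2\gamma\log^+\bar Y\right\}. \tag{A.3}$$

*When $\gamma=1$, also*

$$\langle\varepsilon,u\rangle\le\frac{\|u\|^2}{2h}+h\left\{\frac{5K}2+2\log^+\bar Y\right\}. \tag{A.4}$$

*Proof.* Take $a=h/(2\gamma)$ and $b=2\gamma h$ in Lemma 2. Then $\sqrt{ab}=h$. Since $b-a\ge3b/4$, the additive constant in that lemma is at most $h/(2\gamma^2)$.

Let $E_T$ denote integration over $T$ with the data fixed, and put $\bar Y=E_T(TY_T)/E_TT$. Lemma 1 and Tonelli's theorem give $E\bar Y\le N$. Let $d_i$ be the nonzero eigenvalues of $D$, of which there are at most $K$. Jensen's inequality, applied to the law of $T$ reweighted by $T/E_TT$, gives

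$$\langle\varepsilon,u\rangle-\frac{\|u\|^2}{2h}-\sum_i\Psi(d_i)=E_T(T\log Y_T)\le(E_TT)\log\bar Y\le b\log^+\bar Y.$$

The bound $\Psi(d_i)\le d_i+h/(2\gamma^2)$ proves (A.3). For $\gamma=1$, the bound $\Psi(d_i)\le b+h/2=5h/2$ proves (A.4). ∎

**Lemma 4.** *Let $\ell_s\ge1$ and $\gamma\ge1$ satisfy $\sum_sN_se^{-\ell_s}\le e^{-1}$ and $K_s\le\gamma^3\ell_s$. For nonrandom centers $m_s$ and any data-dependent $W\in\mathscr H_S$,*

$$E\sum_sw_s\mathcal E_s(m_s)^+\le\left\{6\gamma\,E\Big(\sum_sw_s\ell_s\Big)\,E\Big(\sum_sw_s\|\hat\mu_s-m_s\|^2\Big)\right\}^{1/2}.$$

*Proof.* Denote the two expectations on the right by $H\ge1$ and $U$. Since $\log^+v\le v/e$, we have $\log^+\bar Y_s\le\ell_s+e^{-\ell_s-1}\bar Y_s$. The right side of (A.3) is nonnegative, so it also bounds the positive part. The left side of the claim is therefore at most

$$\frac U{2h}+h\gamma\left(\frac52H+2e^{-2}\right)\le\frac U{2h}+3h\gamma H.$$

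Take the infimum over $h>0$. ∎

The choice $\ell_s=\ell$ and $\gamma=(1+K/\ell)^{1/3}$ has $\gamma\ell=\Delta$, and gives

$$E\sum_sw_s\mathcal E_s(m_s)^+\le\Big\{6\Delta\,E\sum_sw_s\|\hat\mu_s-m_s\|^2\Big\}^{1/2}. \tag{A.5}$$

### A.3. Proofs of Theorems 1–3

*Proof of Theorem 1.* Apply (A.5) to the family that consists of model $s$ alone. With center $E\hat\mu_s$, it combines with Lemma 1 to give $0\le E\mathcal E_s\le\sqrt{6\Delta_snV_s}$. With center $\mu$, it gives

$$E|\mathcal E_s|\le2E\mathcal E_s^+\le2\sqrt{6\Delta_snR_n(e_s)}.$$

Parts 1 and 2 follow from (A.1) and $2\sqrt6<5$.

For part 3, put $l=1+\log N_s+x$, and use (A.3) with $m=\mu$, $h=1/\alpha$ and $\gamma=(1+K_s/l)^{1/3}$. By Markov's inequality, $\log^+\bar Y\le l$ with probability at least $1-e^{-x}$. On that event, $2\mathcal E_s\le\alpha nL_n(e_s)+5\Delta(K_s,l)/\alpha$. ∎

*Proof of Theorem 2.* Fix $W$, and put $Q=\|\hat\mu(\hat W)-\hat\mu(W)\|$. The criterion is a convex quadratic that is minimized at $\hat W$, so

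$$n\,\mathrm{NIC}^*(\hat W)+Q^2\le n\,\mathrm{NIC}^*(W).$$

By (A.1),

$$nL_n(\hat W)\le nL_n(W)-Q^2+2\sum_s(\hat w_s-w_s)\mathcal E_s. \tag{A.6}$$

Take expectations, and use $E\mathcal E_s\ge0$ and (A.5) with $m_s=\mu$. This proves (3).

For (4), take $m_s=E\hat\mu_s$ and $v=\max_s\|\hat\mu_s-m_s\|$. Let $P$ be the projection onto the span of the differences $m_s-m_1$. The last sum in (A.6) equals

$$\sum_s(\hat w_s-w_s)\mathcal E_s(m_s)+\Big\langle P\varepsilon,\sum_s(\hat w_s-w_s)m_s\Big\rangle.$$

The first term has expectation at most $\sqrt{6\Delta n\bar V_n}$. The second is at most $\|P\varepsilon\|(Q+2v)$, and

$$2\|P\varepsilon\|(Q+2v)-Q^2\le\|P\varepsilon\|^2+4\|P\varepsilon\|v.$$

The right side has expectation at most $S+4\sqrt{Sn\bar V_n}$. ∎

*Proof of Theorem 3.* Put $U=nEL_n(e_{\hat s})$ and $U_0=n\min_sR_n(e_s)$. Compare $\hat s$ with a model of least risk. By (A.1) and Lemma 1,

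$$U\le U_0+2E\mathcal E_{\hat s}^+. \tag{A.7}$$

By (A.5), $U\le U_0+5\sqrt{\Delta U}$. Hence $\sqrt U\le\sqrt{U_0}+5\sqrt\Delta$, which is part 1.

For part 2 we may assume $\eta\le1/4$, since the claim is trivial otherwise. Lemma 4 with $\ell_s=\eta K_s$ and $\gamma=\eta^{-1/3}$ gives

$$E\mathcal E_{\hat s}^+\le\eta^{1/3}\sqrt{6\,U\,EK_{\hat s}}. \tag{A.8}$$

It remains to bound $EK_{\hat s}$. For model $s$, take $m=\mu$, $t=\kappa/2$ and $Z_s=\sqrt{Y_tY_{-t}}$. Lemma 1 and the Cauchy–Schwarz inequality give $EZ_s\le N_s$. The eigenvalue condition gives

$$Z_s=e^{-\|u\|^2/(2t^2)}\prod_i|1-d_i^2/t^2|^{1/2}\ge3^{K_s/2}\exp\{-2nL_n(e_s)/\kappa^2\}.$$

Also $\log Z_{\hat s}\le\ell_{\hat s}+\log\sum_se^{-\ell_s}Z_s$, and the last term has negative expectation by Jensen's inequality. Therefore $(\tfrac12\log3-\eta)EK_{\hat s}\le2U/\kappa^2$, so $EK_{\hat s}\le8U/\kappa^2$. Substitute this into (A.8) and (A.7), and note that $2\sqrt{48}<14$. ∎

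### A.4. Proof of Theorem 4

**Step 1: One model with a large bias.** We construct a subset $M_0$ of the unit sphere of $\mathbb R^{n_0}$, with $n_0\le N^2$, that satisfies Assumptions 2 and 3 with $(K,N)$. At $\mu=0$, its error $G=\langle\varepsilon,\hat\mu\rangle-\operatorname{tr}D$ will satisfy

$$EG\ge c_1\sqrt{\Delta_0} \tag{A.9}$$

for an absolute constant $c_1\in(0,1]$.

Put $p=K+1$ and $J=\lfloor\frac12\log_2N\rfloor\ge2$. Then $J$ is of order $1+\log N$, and $2^Jp\le N$. Let $c_0\in(0,1]$ be the absolute constant fixed below.

If $J>c_0p$, then $\Delta_0=O(\log N)$. Let $M_0$ consist of $N$ orthonormal vectors. Then $G$ is the maximum of $N$ independent standard normal variables, and (A.9) follows.

Now suppose that $J\le c_0p$. Equip the symmetric $p\times p$ matrices with the Frobenius inner product, and consider the $K$-dimensional manifold $\mathcal P=\{vv^T:\|v\|=1\}$. A stationary fit for a matrix $z$ is the projection onto an eigenvector of $z$, so for almost every $z$ there are at most $p$ of them.

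A standard Gaussian element of this space has eigenvalues $\lambda_1>\dots>\lambda_p$, whose density is proportional to

$$\prod_{i<j}(\lambda_i-\lambda_j)\,e^{-\sum_i\lambda_i^2/2}.$$

Its nearest point in $\mathcal P$ is the gradient of $\lambda_1$. By second-order eigenvalue perturbation, the divergence of this gradient is $\sum_{j>1}(\lambda_1-\lambda_j)^{-1}$. The error for $\mathcal P$ is thus

$$G_0=\lambda_1-\sum_{j>1}\frac1{\lambda_1-\lambda_j}.$$

This is minus the derivative of the log density with respect to $\lambda_1$. Let $f$ and $F$ be the density and distribution function of $\lambda_1$. The joint density vanishes at $\lambda_1=\lambda_2$, so integration in $\lambda_1$ gives

$$E\{G_01(\lambda_1>x)\}=f(x). \tag{A.10}$$

Let $M_0$ be the union of $k=2^j$ copies of $\mathcal P$ in orthogonal spaces, where $2\le j\le J$. It has at most $kp\le N$ stationary fits, and $n_0\le kp^2\le N^2$. Least squares chooses the copy with the largest top eigenvalue. Conditioning on the other copies and using (A.10), we obtain

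$$EG=k(k-1)\int f^2F^{k-2}.$$

Define $x_i$ by $1-F(x_i)=2^{-i}$. The interval $[x_{j-1},x_j]$ has probability $1/k$, and on it $F^{k-2}\ge(1-2/k)^{k-2}\ge e^{-2}$. The Cauchy–Schwarz inequality gives

$$EG\ge\frac1{2e^2(x_j-x_{j-1})}. \tag{A.11}$$

Ledoux and Rider (2010, Theorem 1) proved, in the present normalization, that for an absolute constant $C_0$ and $0<v\le1$,

$$P\{\lambda_1\ge\sqrt{2p}\,(1+v)\}\le C_0e^{-pv^{3/2}/C_0},\qquad P\{\lambda_1\le\sqrt{2p}\,(1-v)\}\le C_0e^{-p^2v^3/C_0}.$$

Apply these with $v=C(J/p)^{2/3}$ for a large absolute constant $C$, and fix $c_0$ small enough that $v\le1$. We obtain $x_J-x_1=O(p^{-1/6}J^{2/3})$. Hence some $j\in\{2,\dots,J\}$ has $x_j-x_{j-1}=O(p^{-1/6}J^{-1/3})$. In the present case $\Delta_0=O(p^{1/3}J^{2/3})$, so (A.11) with this $j$ proves (A.9).

**Step 2: A second moment.** Apply (A.3) to $M_0$ with $m=0$, $l=1+\log N$, $\gamma=(1+K/l)^{1/3}$ and $h=\Delta_0^{-1/2}$. Since $\|u\|=1$,

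$$G^+\le\sqrt{\Delta_0}\,\{1+2l^{-1}\log^+\bar Y\}\le\sqrt{\Delta_0}\,\{3+2\log^+(\bar Y/N)\}.$$

Because $(\log^+v)^2\le v$, it follows that $E(G^+)^2\le25\Delta_0$.

**Step 3: The candidate set.** Put $r=c_1(S-1)\sqrt{\Delta_0}/2$. Let $M_1,\dots,M_{S-1}$ be copies of $rM_0$ in orthogonal coordinate blocks, and let $M_S=\{0\}$. Choose $\mu$ orthogonal to all these blocks, with $\|\mu\|^2=n\xi$. This is possible because $n\ge SN^2$.

Since $M_0$ lies on a sphere, scaling it by $r$ scales its fit by $r$. Thus, for independent copies $G_s$ of $G$,

$$nL_n(W)=n\xi+r^2\sum_{s<S}w_s^2,\qquad n\,\mathrm{NIC}^*(W)=\|y\|^2+\sum_{s<S}(r^2w_s^2-2rw_sG_s).$$

The claims about $\xi_n$, $\bar L_n$ and $\bar V_n$ follow from $r\le S\sqrt{\Delta_0}$. The bias for model 1 is $2rEG/n\ge c_1^2(S-1)\Delta_0/n$.

Let $\bar G=(S-1)^{-1}\sum_{s<S}G_s^+$. Then $E\bar G\ge c_1\sqrt{\Delta_0}$ and $E\bar G^2\le25\Delta_0$. By the Paley–Zygmund inequality, the event $\sum_{s<S}G_s^+\ge r$ has probability at least $c_1^2/100$.

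Without the constraint on the sum, the minimizing nonnegative weights are $G_s^+/r$. On this event the constrained minimizer therefore has $\sum_{s<S}\hat w_s=1$, and

$$nL_n(\hat W)-n\xi\ge\frac{r^2}{S-1}=\frac{c_1^2(S-1)\Delta_0}4.$$

If $S=2$, then $\hat s=1$ on the same event. The loss is never below $\xi$, so taking expectations completes the proof. ∎

### A.5. Proof of Theorem 5

Put $A_s=\langle\varepsilon,\hat\mu_s-\mu\rangle$ and $U=n\bar L_n$. Apply (A.5), and then (A.4) with the argument of Lemma 4, each time placing all the weight on a maximizing index. This gives

$$E\max_s\mathcal E_s^+\le\sqrt{6\Delta U},\qquad E\max_sA_s^+\le\sqrt{5(K+\ell)U}.$$

By Lemma 1, these two bounds also hold for $E\mathcal E_s^-$ and $E\operatorname{tr}D_s$, respectively. On $\mathcal A$,

$$A_s-\hat\sigma^2\operatorname{tr}D_s\le\mathcal E_s^++\delta A_s^+,\qquad \hat\sigma^2\operatorname{tr}D_s-A_s\le\mathcal E_s^-+\delta\operatorname{tr}D_s.$$

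The first inequality is immediate if $\hat\sigma^2\ge1$. Otherwise its left side equals $\hat\sigma^2\mathcal E_s+(1-\hat\sigma^2)A_s$, and it follows again.

For fixed $W$, the relation $\mathrm{NIC}(\tilde W)\le\mathrm{NIC}(W)$ now yields

$$nL_n(\tilde W)1_{\mathcal A}\le nL_n(W)+2\max_s(\mathcal E_s^++\delta A_s^+)+2\sum_sw_s(\mathcal E_s^-+\delta\operatorname{tr}D_s).$$

The last two terms have total expectation at most $4\sqrt{6\Delta U}+4\delta\sqrt{5(K+\ell)U}$, which proves the theorem. ∎

## References

Barnhard, H. (2026), "Model Averaging for Spatial Shrinkage," arXiv:2606.12324.

Bellec, P. C. (2018), "Optimal Bounds for Aggregation of Affine Estimators," *The Annals of Statistics*, 46, 30–59.

Bellec, P. C., and Zhang, C.-H. (2021), "Second-Order Stein: SURE for SURE and Other Applications in High-Dimensional Inference," *The Annals of Statistics*, 49, 1864–1903.

Bunea, F., She, Y., and Wegkamp, M. H. (2011), "Optimal Selection of Reduced Rank Estimators of High-Dimensional Matrices," *The Annals of Statistics*, 39, 1282–1309.

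Cauchois, M., Ali, A., and Duchi, J. (2021), "A Comment and Erratum on 'Excess Optimism: How Biased Is the Apparent Error of an Estimator Tuned by SURE?'," arXiv preprint.

Draisma, J., Horobeţ, E., Ottaviani, G., Sturmfels, B., and Thomas, R. R. (2016), "The Euclidean Distance Degree of an Algebraic Variety," *Foundations of Computational Mathematics*, 16, 99–149.

Federer, H. (1969), *Geometric Measure Theory*, New York: Springer.

Feng, Y., Liu, Q., Yao, Q., and Zhao, G. (2021), "Model Averaging for Nonlinear Regression Models," *Journal of Business & Economic Statistics*, doi:10.1080/07350015.2020.1870477.

Gavish, M., and Donoho, D. L. (2014), "The Optimal Hard Threshold for Singular Values Is $4/\sqrt3$," *IEEE Transactions on Information Theory*, 60, 5040–5053.

Hansen, B. E. (2007), "Least Squares Model Averaging," *Econometrica*, 75, 1175–1189.

Hansen, N. R. (2018), "On Stein's Unbiased Risk Estimate for Reduced Rank Estimators," *Statistics & Probability Letters*, 135, 76–82.

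Hansen, N. R., and Sokol, A. (2014), "Degrees of Freedom for Nonlinear Least Squares Estimation," arXiv:1402.2997.

Ledoux, M., and Rider, B. (2010), "Small Deviations for Beta Ensembles," *Electronic Journal of Probability*, 15, 1319–1343.

Leung, G., and Barron, A. R. (2006), "Information Theory and Mixing Least-Squares Regressions," *IEEE Transactions on Information Theory*, 52, 3396–3410.

Li, K.-C. (1987), "Asymptotic Optimality for $C_p$, $C_L$, Cross-Validation and Generalized Cross-Validation: Discrete Index Set," *The Annals of Statistics*, 15, 958–975.

Mallows, C. L. (1973), "Some Comments on $C_p$," *Technometrics*, 15, 661–675.

Mikkelsen, F. R., and Hansen, N. R. (2018), "Degrees of Freedom for Piecewise Lipschitz Estimators," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 54, 819–841.

Milnor, J. (1964), "On the Betti Numbers of Real Varieties," *Proceedings of the American Mathematical Society*, 15, 275–280.

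Mukherjee, A., Chen, K., Wang, N., and Zhu, J. (2015), "On the Degrees of Freedom of Reduced-Rank Estimators in Multivariate Regression," *Biometrika*, 102, 457–477.

Peng, J. (2026), "Optimal Rates for Aggregation of Affine Estimators," arXiv:2609.07166.

Saff, E. B., and Totik, V. (1997), *Logarithmic Potentials With External Fields*, Berlin: Springer.

Stein, C. M. (1981), "Estimation of the Mean of a Multivariate Normal Distribution," *The Annals of Statistics*, 9, 1135–1151.

Tibshirani, R. J., and Rosset, S. (2019), "Excess Optimism: How Biased Is the Apparent Error of an Estimator Tuned by SURE?," *Journal of the American Statistical Association*, 114, 697–712.

Üstünel, A. S., and Zakai, M. (2000), *Transformation of Measure on Wiener Space*, Berlin: Springer.

Villani, C. (2009), *Optimal Transport: Old and New*, Berlin: Springer.
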